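\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LPif}{\leftarrow}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\head}[1]{\mathit{head}(#1)}
\newcommand{\body}[1]{\mathit{body}(#1)}
\newcommand{\pbody}[1]{\mathit{body}^+(#1)}
\newcommand{\nbody}[1]{\mathit{body}^-(#1)}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\rdy}[1]{\mathsf{rdy}(#1)}
\newcommand{\pre}[1]{\mathit{pre}(#1)}
\newcommand{\opp}[1]{\mathit{opp}(#1)}

\title{Polynomial Compilation of Preferences into Extended Logic Programs
Needs Almost Linearly Many New Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preferences among the rules of a logic program can be compiled away in
polynomial size, at the price of new atoms that control rule application.
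We show that this price cannot be lowered substantially.
Call a preference semantics \emph{admissible} if it selects every
order-preserving answer set in the sense of Delgrande, Schaub, and Tompits,
and obeys Principle~I of Brewka and Eiter.
For infinitely many $s$ we construct a program of size $s$, with two static
priority levels, that is hard for all admissible semantics at once: every
extended logic program whose answer sets project onto the preferred ones has
$s^{1-o(1)}$ new atoms or superpolynomially many rules.
The target program may use classical negation and constraints, but no
disjunction, double negation, choice rules, or aggregates.
The proof uses no complexity assumption, and the translation need not be
modular, one-to-one, or computable.
Since $s$ new atoms suffice for order preservation, the exponent is optimal.
In particular, under every admissible semantics, ordered programs can be
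superpolynomially more succinct than extended logic programs over the same
atoms.
\end{abstract}

\section{Introduction}

Some rules count for more than others.
A shop charges its standard price unless a discount applies, and a negotiated
contract overrides both.
Under the answer set semantics~\cite{GL91}, such knowledge is naturally written
as a logic program together with an order on its rules.
One would like to know whether the order adds anything to the language, or
whether it only abbreviates what ordinary rules could say about as well.

Delgrande, Schaub, and Tompits~\cite{DST00,DST03} gave one half of the answer.
They compile an ordered program into an ordinary program of polynomial size.
Each rule is tagged with new atoms, $\mathsf{ok}$, $\mathsf{ap}$, and
$\mathsf{bl}$, saying that it may be considered, has been applied, or is
blocked.
They proposed tagging as a general methodology, and it has since been carried
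over to the other main semantics of rule preference~\cite{DST03,SW03}.
The compiled program, however, has a whole second vocabulary for speaking about
the rules of the first.
This might be an artefact of tagging, or of a semantics that prescribes the
order of rule application.
A cleverer translation, or a more liberal semantics, might need a few new atoms
or none.

In this paper we show that neither hope can be met, as long as the target is an
extended logic program of polynomial size.
We ask two things of a translation.
It must keep the order-preserving answer sets of~\cite{DST00}, which the other
main semantics accept as well.
And it must drop the answer sets excluded by Principle~I of Brewka and
Eiter~\cite{BE99}, namely those that can be improved by exchanging a single rule
for a preferred one.
On suitable programs of size $s$, these requirements force $s^{1-o(1)}$ new
atoms.
Two priority levels are enough for this.
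One new atom per rule suffices for order preservation, so tagging every rule is
nearly optimal in the worst case.

The result is unconditional and concerns ordinary equivalence up to projection.
Thus a translation may rewrite the program from scratch, and its output need not
remain correct when facts or rules are added.
This freedom is the main difficulty.
A translation can postpone the derivation of an \emph{original} atom and use it
as a control atom in the meantime.
Our main technical contribution is a way of building programs whose atoms cannot
be reused like this: on typical answer sets, every small program with few new
atoms has to derive almost all atoms in almost a prescribed order.

After fixing notation, we state the results.
We then describe the hard programs, establish their properties, and prove the
lower bound.
The last sections discuss its scope and its relation to earlier work.

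\section{Definitions and Notation}\label{sec:def}

A \emph{literal} is a propositional atom or its classical negation.
A \emph{rule} $r$ has the form
\[
L_0\LPif L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_n
\]
with literals $L_i$.
We write $\head r=L_0$, $\pbody r=\{L_1,\dots,L_m\}$, and
$\nbody r=\{L_{m+1},\dots,L_n\}$.
The members of $\pbody r$ are the \emph{prerequisites} of $r$, and a set that
meets $\nbody r$ \emph{defeats} $r$.
An \emph{extended logic program}, or just \emph{program}, is a finite set of
rules.
Its \emph{size} is the number of occurrences of literals in it.
The output of a translation may also contain \emph{constraints}, that is, rules
without a head.

The body of $r$ is \emph{true} in a set $Y$ of literals if $\pbody r\subseteq Y$
and $Y$ does not defeat $r$.
In this case $r$ is a \emph{generating rule} for $Y$.
The set $Y$ is a \emph{model} of a program if no constraint is generating and
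$Y$ contains the head of every generating rule.
We consider consistent answer sets only.
These are exactly the consistent models that have a \emph{derivation}: an
enumeration in which every member is the head of a generating rule whose
prerequisites come earlier.
A sequence of rules is \emph{grounded} if the prerequisites of each rule are
heads of earlier ones.

A program is \emph{tight} if its literals can be ordered so that the head of each
rule follows its prerequisites.
For a tight program without constraints, a consistent set is an answer set iff
it equals the set of heads of its generating rules~\cite{Fages94}.

An \emph{ordered program} $(\Pi,<)$ is a program with a strict partial order on
its rules, where $r<r'$ means that $r'$ is preferred.
The order is static and external: names of rules and preference atoms are not
part of the vocabulary of $\Pi$.
It has \emph{two levels} if the rules are divided into low and high ones, and
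$r<r'$ holds exactly when $r$ is low and $r'$ is high.

\begin{definition}[\cite{DST00}]\label{def:pres}
An answer set $X$ of\/ $\Pi$ is \emph{$<$-preserving} if its generating rules
have a grounded enumeration $\langle r_i\rangle$ such that, whenever $r_i<r'$:
\begin{enumerate}
\item if $r'$ is generating, then it precedes $r_i$; and
\item if $r'$ is not generating, then $\pbody{r'}\not\subseteq X$ or
$\{\head{r_j}\mid j<i\}$ defeats $r'$.
\end{enumerate}
\end{definition}

\begin{definition}
An answer set of\/ $\Pi$ is \emph{dominated} if its set of generating rules is
$R\cup\{r_1\}$ and that of another answer set is $R\cup\{r_2\}$, where
$r_1,r_2\notin R$ and $r_1<r_2$.
A semantics for ordered programs is \emph{admissible} if it selects all
$<$-preserving answer sets and no dominated one.
\end{definition}

The exclusion of dominated answer sets is Principle~I of~\cite{BE99}.
Every $<$-preserving answer set is preferred in the sense of Wang, Zhou, and
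Lin~\cite{WZL00}, and each of the latter is preferred in the sense of Brewka and
Eiter; see~\cite{SW03}.
The last of these semantics obeys Principle~I, so all three are admissible.
The same holds for every semantics lying between them.

Let $\Lit_\Pi$ be the set of literals over the atoms of $\Pi$.
The \emph{new atoms} of a program $P$ are those that do not occur in $\Pi$.

\begin{definition}
A program $P$ \emph{represents} the family
$\{Y\cap\Lit_\Pi\mid Y\text{ is an answer set of }P\}$.
It \emph{separates} $(\Pi,<)$ if this family contains every $<$-preserving
answer set of\/ $\Pi$ and no dominated one.
\end{definition}

A program that represents the preferred answer sets of $(\Pi,<)$ under an
admissible semantics separates $(\Pi,<)$.
Logarithms are to base two.

\section{The Cost of Compiling Preferences}\label{sec:results}

For comparison, we first record an upper bound.
It is the static case of the translation in~\cite{DST00}, with the tags of each
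rule merged into one.

\begin{theorem}\label{thm:upper}
If\/ $(\Pi,<)$ has size $s$ and $m$ rules, then its $<$-preserving answer sets
are represented by a program of size $O(s+m^2)$ with $m$ new atoms.
\end{theorem}

\begin{proof}
For $r\in\Pi$ take a new atom $\rdy r$, put $H_r=\{\rdy{r'}\mid r<r'\}$, and use
the rules
\[
\begin{array}{rcl@{\qquad}rcll}
\head r&\LPif&\body r,H_r & \rdy r&\LPif&\naf L&(L\in\pbody r)\\
\rdy r&\LPif&\body r,H_r & \rdy r&\LPif&L&(L\in\nbody r).
\end{array}
\]
If $X$ is $<$-preserving, then $X$ together with all new atoms is a model.
It can be derived along the enumeration of Definition~\ref{def:pres}, whose two
conditions make $H_{r_i}$ available when the turn of $r_i$ comes.

Conversely, let $Y$ be an answer set and $X=Y\cap\Lit_\Pi$.
Downward induction on $<$ shows that $Y$ contains every $\rdy r$, so $X$ is a
model of $\Pi$.
The atom $\rdy r$ is derived by the left column if $r$ is generating for $X$, and
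by the right column otherwise.
Derive $Y$ in parallel stages, and sort the generating rules $r$ of $\Pi$ by the
stage at which $\rdy r$ appears.
Every literal of $X$ present before that stage is the head of a rule sorted
earlier, since the two rules on the left have the same body.
Hence the enumeration is grounded, has $X$ as its set of heads, and satisfies
both conditions.
\end{proof}

Our main result is a nearly matching lower bound, which holds already for
separation.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for infinitely many $s$, some ordered program
$(\Pi,<)$ of size $s$ has the following property, where $\lambda=(\log s)^{1/9}$.
Every extended logic program, with or without constraints, that separates
$(\Pi,<)$ has
\[
\text{more than }s^{1-C/\lambda}\text{ new atoms}
\qquad\text{or}\qquad
\text{more than }s^{\lambda/C}\text{ rules.}
\]
Moreover, $\Pi$ is tight and free of classical negation, and $<$ has two levels.
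\end{theorem}

Since $\lambda$ tends to infinity, we obtain:

\begin{corollary}\label{cor:main}
Let $\varepsilon>0$.
For no admissible semantics can the preferred answer sets of all ordered programs
of size $s$ be represented by extended logic programs of size $s^{O(1)}$ with
$O(s^{1-\varepsilon})$ new atoms.
In particular, no admissible semantics has a polynomial-size translation into
extended logic programs that preserves the vocabulary.
\end{corollary}

The size bound is essential.
Any selection among the answer sets of $\Pi$ can be represented without new
atoms, by adding one constraint for each unwanted answer set.

\section{Logic Programs with Locked Derivations}\label{sec:construction}

The preferences in our programs are very simple.
Consider the rules
\[
r_1:\ q\LPif c,\naf p\qquad\quad
r_2:\ p\LPif x\qquad\quad
r_3:\ p\LPif\naf q,
\]
where only $r_3$ is low, and where the condition $c$ and the exception $x$ are
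supplied by other rules.
The answer set containing $p$ is dominated if $c$ holds and $x$ does not.
Otherwise it is $<$-preserving.
With many alternative conditions and exceptions, a translation has to enforce
``if some condition holds, then some exception holds''.
One new atom does this.
We take many copies of the conflict, called blocks, and show that the copies
cannot share a much smaller stock of new atoms.

The obstacle lies in the rules that supply the conditions.
Suppose that a choice is made by $y\LPif\naf z$ and $z\LPif\naf y$.
A translation may add further prerequisites to the first rule, so that the
derivation of $y$ records an intermediate result.
It can still read the truth value of $y$ from $\naf z$.
To prevent this, we arrange most atoms in chains in which later atoms depend on
earlier ones.
We also add special answer sets, obtained from \emph{decoys}, that violate any
rule that skips too many of these dependencies without being very long.

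\paragraph{Parameters and blocks.}
Let $h$ be a power of two.
Throughout, $h$ is sufficiently large, and asymptotic notation refers to
$h\to\infty$.
Put
\[
\mu=h^2,\quad W=2^{\mu^4},\quad T=W^h,\quad w=\mu^5/4,\quad
\ell=16\mu^2,\quad N=2^{2\ell}.
\]
The \emph{blocks} are the $T$ strings in $\{0,\dots,W-1\}^h$, in lexicographic
order.
For a string $y$, let $\bar y$ result from replacing each digit $d$ by $W-1-d$.
There is an edge from block $xiy$ to block $xj\bar y$ whenever $i<j$ are digits.
Distances between blocks ignore the direction of edges.
Each block has $h(W-1)$ neighbours, so at most $(hW)^4\le W^5$ blocks lie within
distance $4$ of it.

\paragraph{Atoms.}
A \emph{switch} $v$ is a pair of atoms $v^0,v^1$, standing for the values $0$
and $1$.
A \emph{collector} is a single atom.
Switches and collectors are called \emph{positions}.
A \emph{bit} is a pair of switches, and its value is the sum of their values
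modulo two.
Given an assignment of values to $k$ bits, a set of atoms \emph{reads} this
assignment if it consists of one atom from each of the $2k$ switches and yields
the assigned values.
There are $2^k$ such sets.

Each block $b$ has its own copy of the following items.
\begin{itemize}
\item Two atoms $p_b$ and $q_b$.
\item \emph{Free bits} of three kinds: $\mu^8$ \emph{key bits}, $2w$
\emph{registers} of $2\mu^4$ bits each, and $2w$ \emph{exception bits}.
Together they have at most $3\mu^9$ switches.
\item $N$ \emph{rows} of $N$ \emph{data bits} each.
Their $2N^2$ switches are the \emph{data switches}.
\item A collector $c_J$ for every set $J$ of $\mu$ data switches of $b$.
\end{itemize}
List the data switches of $b$ in some order.
Insert each $c_J$ after the last member of $J$ and before the next data switch.
The resulting list is the \emph{chain} of $b$.
Its length $\tau$ satisfies
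\[
\tau\le(2N^2)^\mu\le 2^{5\ell\mu}=2^{80\mu^3}.
\]
For a position $u$ in the chain of $b$, let $\pre u$ consist of
\begin{itemize}
\item the collectors before $u$ in this chain;
\item all collectors of the blocks that have an edge into $b$; and
\item the switches in $J$, if $u=c_J$.
\end{itemize}
A \emph{link} of $b$ is a pair $(t,u)$ with $t$ in the chain of $b$ and
$t\in\pre u$.
There are at most $hW\tau^2<2^{2\mu^4}$ links of $b$.
We give them distinct nonzero \emph{codes}, each of which fits into a register.

Finally, identify the key bits of $b$ with $\mathbb F\times\mathbb F$, where
$\mathbb F$ is the field with $\mu^4$ elements.
There are $\mu^{4\mu^3}\ge\tau$ polynomials over $\mathbb F$ of degree less than
$\mu^3$.
Assign a different one to each position $u$ in the chain, and let $K_u$ be its
graph.
So $K_u$ is a set of $\mu^4$ key bits, and two such sets share fewer than $\mu^3$
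bits.
Hence, for distinct positions $t_1,\dots,t_\mu$ of one chain,
\begin{equation}\label{eq:design}
|K_{t_1}\cup\dots\cup K_{t_\mu}|\ \ge\ \mu^5-\tbinom\mu2\mu^3\ >\ w.
\end{equation}

\paragraph{Rules.}
If $a=v^i$ belongs to a switch, let $\opp a$ stand for $\naf v^{1-i}$.
If $a$ is a collector, $\opp a$ is empty.

\begin{figure}[t]
\hrule
\[
\begin{array}{lrcl@{\qquad\quad}lrcl}
\mathrm{(F)}&v^i&\LPif&\naf v^{1-i}&
\mathrm{(Q)}&q_b&\LPif&R_{\mathrm{row}},\ \naf p_b\\
\mathrm{(M)}&a&\LPif&R_{\mathrm{key}},\ A,\ \opp a&
\mathrm{(E)}&p_b&\LPif&R_{\mathrm{exc}}\\
\mathrm{(B)}&a&\LPif&R_{\mathrm{reg}},\ \opp a&
\mathrm{(D)}&p_b&\LPif&\naf q_b
\end{array}
\]
\caption{The rules of block $b$.}\label{fig:rules}
\medskip\hrule
\end{figure}

\begin{definition}\label{def:program}
The program $\Pi$ contains, for each block $b$, all instances of the rules in
Figure~\ref{fig:rules}, where:
\begin{itemize}
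\item $v$ is a switch of a free bit of $b$, and $i\in\{0,1\}$;
\item $a$ is an atom of a position $u$ in the chain of $b$;
\item $R_{\mathrm{key}}$ reads $0$ on all bits of $K_u$, and $A$ consists of one
atom from each position in $\pre u$;
\item $R_{\mathrm{reg}}$ reads, on one register of a block $b'$ within distance
$2$ of $b$, the code of a link $(t,t')$ of $b'$ with $u\notin\{t,t'\}$;
\item $R_{\mathrm{row}}$ reads $1$ on $\ell$ bits of one row of $b$; and
\item $R_{\mathrm{exc}}$ reads $1$ on one exception bit of $b$.
\end{itemize}
In the order $<$, the rules \textup{(D)} are low and all other rules are high.
\end{definition}

The right column is the conflict discussed above.
On the left, (F) chooses the free bits and (M) is the main way of deriving a
chain position.
The bypass rules (B) keep the surrounding positions derivable when the two ends
of one link are missing.

The program is tight: put the free switches first, then the chains in the order
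of the blocks, and then the atoms $p_b,q_b$.
Since $N^\ell=W^{512}$, every block contributes size $W^{O(1)}$.
Thus the size $s$ of $\Pi$ satisfies
\begin{equation}\label{eq:size}
W^h\le s\le W^{h+O(1)}.
\end{equation}

\section{Properties of the Construction}\label{sec:properties}

A translation can use its new atoms to neutralise the decoys of some blocks.
The first result ensures that almost all other blocks still have to be handled
one after another.

\begin{lemma}\label{lem:path}
For every set $E$ of blocks there is a directed path, possibly empty, that avoids
$E$ and misses at most $5^h|E|$ blocks.
\end{lemma}

\begin{proof}
Keep $W$ fixed and use induction on the length $h$ of the strings.
The case $h=0$ is trivial.
The strings with first digit $i$ form a copy of the graph for $h-1$, with
$n=W^{h-1}$ vertices.
Take the path given by induction in each copy, and let it miss $m_i$ vertices.
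Discard the copies with $m_i\ge n/4$; each of them has at most $4m_i$ vertices.

Let $i<j$ be consecutive remaining copies.
Counting from zero, the $k$-th last vertex of copy $i$ has an edge to the $k$-th
vertex of copy $j$.
For some $k\le m_i+m_j<n/2$, both vertices lie on the respective paths.
Join the paths by this edge, dropping at most $2(m_i+m_j)$ vertices.
As $k<n/2$ at every junction, no copy is left before it is entered.
Each copy takes part in at most two junctions, so the resulting path misses at
most $5\sum_i m_i\le5^h|E|$ vertices.
\end{proof}

Next we describe the answer sets used in the proof.
A \emph{mask} $M$ selects one switch in every bit and fixes its value.
Given a mask, the values of the bits determine the values of all switches.
A \emph{marking} $I$ assigns to every row $r$ a set $I_r$ of its bits.
It is \emph{small} if $|I_r|<\ell$ for all $r$.
We write $I[r{:=}J]$ for the marking with $I_r$ replaced by $J$.
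A \emph{fault} at block $b$ is of one of two kinds.
\begin{itemize}
\item A \emph{decoy} $(t,u,k,g)$ consists of a link $(t,u)$ of $b$, a key bit
$k\in K_t$, and a register $g$ of $b$.
It sets $k$ to $1$, writes the code of $(t,u)$ into $g$, and \emph{removes} the
positions $t$ and $u$.
\item An \emph{exception} $(r,J,x)$ consists of a row $r$ of $b$, a set $J$ of
$\ell$ bits of $r$, and an exception bit $x$ of $b$.
It replaces $I_r$ by $J$ and sets $x$ to $1$.
\end{itemize}
There are at most $W^{513}$ faults at each block.
A \emph{fault vector} $e$ assigns to each block $b$ either a fault $e_b$ at $b$
or the value $e_b=0$.
A fault $e_b$ is \emph{active} if $e$ is $0$ on all other blocks within distance
$3$ of $b$.
The block $b$ is \emph{quiet} if $e$ is $0$ on all blocks within distance $3$ of
$b$, including $b$.

The set $X(M,I,e)$ is defined as follows.
Give the value $1$ to the data bits in the sets $I_r$ and the value $0$ to all
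other bits.
Then apply the active faults.
Take the atom indicating the value of each switch that is not removed, each
collector that is not removed, and all atoms $p_b$.

\begin{lemma}\label{lem:sets}
Let $I$ be small.
\begin{enumerate}
\item $X(M,I,e)$ is a $<$-preserving answer set of\/ $\Pi$.
\item If $r$ is a row of a quiet block and $J$ is a set of $\ell$ bits of $r$,
then $X(M,I[r{:=}J],e)$ is a dominated answer set of\/ $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $X=X(M,I',e)$ is an answer set for every marking $I'$.
Call a chain position $u$ \emph{enabled} if one of its rules (M) or (B) has all
prerequisites in $X$.
We claim that $u$ is enabled iff it is not removed.
Note that active faults are at distance at least $4$ from each other, and that a
decoy removes positions only within distance $1$.

Suppose that an active decoy $(t,t',k,g)$ removes $u$.
All other active faults are at distance at least $3$ from the block of $u$, so no
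rule (B) applies to $u$.
No rule (M) applies to $t$, since $k$ has value $1$, and none applies to $t'$,
since $t$ is removed.
Now suppose that $u$ is not removed.
If there is an active decoy within distance $2$, a rule (B) applies.
Otherwise $K_u$ is zero and no member of $\pre u$ is removed, so a rule (M)
applies.
This proves the claim.

The rules (F) generate exactly the atoms of free switches in $X$.
By the claim, the rules (M) and (B) generate exactly the chain atoms in $X$.
All rules (D) are generating and all rules (Q) are defeated.
As $\Pi$ is tight, $X$ is an answer set.

For part~1, no $p_b$ is a prerequisite of any rule.
So we can list the high generating rules in a grounded order and append the rules
(D).
This satisfies the first condition of Definition~\ref{def:pres}.
For the second, take a high rule that has its prerequisites in $X$ and is
defeated by $X$.
If it is defeated by an atom of a switch, that atom is the head of a high
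generating rule.
Otherwise it is a rule (Q) of some block $b$.
Since $I$ is small, $b$ has an active exception, so $p_b$ is the head of a
generating rule (E).

For part~2, let $b$ be the block of $r$.
No rule (E) of $b$ is generating, and exactly one rule (Q) of $b$ has its
prerequisites in $X(M,I[r{:=}J],e)$.
Replace $p_b$ by $q_b$.
Among the generating rules, this exchanges the rule (D) of $b$ for that rule (Q)
and changes nothing else.
By tightness the new set is again an answer set.
\end{proof}

\section{Properties of Small Translations}\label{sec:lower}

We prove Theorem~\ref{thm:main} by turning a small separating program into a
small family of depth-three formulas about the marking.
We begin with two facts about such formulas.

\subsection{Two lemmas on formulas}

We use the following case of a theorem of Harsha, Molli, and
Shankar~\cite[Theorem~1.1]{HMS23}; see also~\cite{Rossman19}.
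Let $f$ be computed by a depth-three AND--OR formula with at most $S\ge2$ bottom
gates.
Independently, leave each variable free with probability $\theta$ and otherwise
fix it to a uniformly random value.
Then, for every positive integer $t$, the restricted function needs
decision-tree depth at least $t$ with probability at most
$(c_0\theta\log^2S)^t$.
Here $c_0\ge1$ is an absolute constant.

Let $x=(x_1,\dots,x_n)$ have independent coordinates with finite ranges, and let
$d\ge1$.
A \emph{$d$-formula} is a conjunction of disjunctions of tests, with at most
$2^d$ tests in total, where a test is any predicate depending on at most $d$
coordinates.
If $F$ is true at a point, its \emph{fragility} there is
\[
\varphi_F(x)=\sum_{i=1}^n
\Pr[\,F\text{ becomes false when $x_i$ alone is drawn afresh}\,].
\]

\begin{lemma}\label{lem:fragile}
There is a constant $c$ such that, for every $d$-formula $F$ and every $k\geq0$,
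\[
\Pr[\,F(x)\text{ is true and }\varphi_F(x)\ge k\,]\ \le\ 16\cdot2^{-k/(cd^2)}.
\]
\end{lemma}

\begin{proof}
Put $\theta=1/(8c_0d^2)$ and $c=16c_0$, so that the bound is
$16\cdot2^{-\theta k/2}$.
We may assume $\theta k\ge8$.
Draw independent copies $x^0,x^1$ of $x$.
For $z\in\{0,1\}^n$ let $x^z=(x_1^{z_1},\dots,x_n^{z_n})$ and $f(z)=F(x^z)$.
For fixed $x^0,x^1$, each test is a DNF in $z$ with at most $2^d$ terms.
So $f$ has a depth-three formula with at most $4^d$ bottom gates.

Choose $z$ uniformly, and put each index into a set $U$ independently with
probability $\theta$.
Let $t$ be the number of $i\in U$ such that flipping $z_i$ changes $f(z)$.
If the variables outside $U$ are fixed as in $z$, any decision tree must query
these $t$ variables on input $z$.
By the theorem just quoted, $\Pr[t\ge\theta k/2]\le2^{-\theta k/2}$.

On the other hand, $x^z$ is distributed as $x$, and the unused values
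$x_i^{1-z_i}$ are independent fresh draws.
Condition on a value of $x^z$ at which $F$ is true and has fragility at least
$k$.
Then $t$ is a sum of independent indicators with mean at least $\theta k\ge8$.
By Chebyshev's inequality, $t\ge\theta k/2$ with probability at least $1/2$.
Hence the probability in the lemma is at most $2\cdot2^{-\theta k/2}$.
\end{proof}

The second fact concerns a single row.
We identify a set of bits with its characteristic vector.
The \emph{row distribution} picks a uniformly random $\ell$-subset of the $N$
bits, and then returns a uniformly random proper subset of it.

\begin{lemma}\label{lem:row}
Let $F$ be a conjunction of at most $2^{\ell^2}$ DNFs in $N$ variables, whose
terms have at most $w$ literals.
If $F$ is false on all $\ell$-sets, then $F$ is false with probability at least
$2^{-\ell-1}$ under the row distribution.
\end{lemma}

\begin{proof}
Call an $\ell$-set $J$ \emph{minimal} if $F$ is true on all its proper subsets.
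Some DNF $\Delta$ of $F$ is false on such a $J$.
Given $\Delta$, we can specify $J$ one element at a time.
If $J'\subsetneq J$ has been specified, the first term of $\Delta$ that is true
on $J'$ is false on $J$.
So one of its at most $w$ variables lies in $J\setminus J'$.
The number of minimal sets is therefore at most
\[
2^{\ell^2}w^\ell\ \le\ \tfrac12(N/\ell)^\ell\ \le\ \tfrac12\tbinom N\ell.
\]
If $J$ is not minimal, a random proper subset of $J$ falsifies $F$ with
probability at least $2^{-\ell}$.
\end{proof}

\subsection{Schedules}

For the rest of this section, assume towards a contradiction that
\begin{equation}\label{eq:assume}
\begin{array}{c}
P\text{ separates }(\Pi,<),\text{ has at most }2^{w/8}\text{ rules,}\\
\text{and has }\nu\le W^{h-532}\text{ new atoms.}
\end{array}
\end{equation}
A \emph{completion} is a consistent set $\alpha$ of literals over the new atoms.
There are $3^\nu$ completions.
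We only evaluate $P$ on sets of the form $X(M,I,e)\cup\alpha$.
These are consistent and contain no classically negated atom of $\Pi$.
A rule \emph{mentions} a bit if its body contains $a$ or $\naf a$ for an atom $a$
of that bit.
It is \emph{narrow} if it mentions at most $w$ bits, and \emph{wide} otherwise.

Fix $M$ and $e$.
The \emph{cells} for a completion $\alpha$ are the positions that are not
removed, the atoms $p_b$, and the literals in $\alpha$.
Whatever the marking $I$ is, $X(M,I,e)\cup\alpha$ consists of exactly one literal
from each cell.

A set of positions of one chain is \emph{almost initial} if it is empty or lacks
at most $2\mu$ of the positions before its last member.
A chain has at most $(\tau+1)^{2\mu+1}$ almost initial sets, and the union of two
of them is almost initial.

A schedule is a short outline of a derivation.
It specifies the order of only a few cells.

\begin{definition}
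A \emph{schedule} $\sigma$ consists of a completion $\alpha$, blocks
$b_1<\dots<b_k$, and lists $\Lambda_0,\dots,\Lambda_k$ of cells.
No cell is listed twice, at most $\mu^{10}T$ cells are listed, and every cell
outside the chains of $b_1,\dots,b_k$ is listed.

Let $C_0=\emptyset$, and for $j\ge1$ let $C_j$ be the set of unlisted cells in the
chain of $b_j$.
\emph{Phase} $j$ is $\Lambda_j\cup C_j$.
A \emph{state} is, for some $j$, the union of phases $0,\dots,j-1$, a prefix of
$\Lambda_j$, and an almost initial set contained in $C_j$.
\end{definition}

There are fewer than $2^{\mu^5}$ cells, and $\nu\le T$.
Hence there are $2^{O(\mu^{15}T)}$ schedules for given $M$ and $e$.
Each has at most
\[
(\mu^{10}T+T+1)(\tau+1)^{2\mu+1}\ \le\ T\tau^{3\mu}
\]
states.
Let $F_\sigma(I)$ be the following condition on a marking $I$:
\begin{quote}
For every state $Z$ other than the set of all cells, $P$ has a narrow rule whose
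body is true in $X(M,I,e)\cup\alpha$, whose prerequisites lie in cells of $Z$,
and whose head lies in a cell $u\notin Z$ such that $Z\cup\{u\}$ is a state.
\end{quote}
Only the truth of the body depends on $I$.
So $F_\sigma$ is a conjunction of at most $T\tau^{3\mu}$ DNFs in the bits of $I$,
each having at most $2^{w/8}$ terms of at most $w$ literals.
With the sets $I_r$ as coordinates, it is a $\mu^5$-formula.

\begin{lemma}\label{lem:sound}
If $F_\sigma(I)$ holds and $X(M,I,e)\cup\alpha$ is a model of $P$, then it is an
answer set of $P$.
\end{lemma}

\begin{proof}
Start from the empty state, and apply $F_\sigma(I)$ until all cells are reached.
Each rule used has a true body.
Hence its head is in the model, and is the model's literal in the new cell.
Its prerequisites are the model's literals in earlier cells.
This is a derivation.
\end{proof}

We now choose the answer set on which $P$ will be examined.
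If $X(M,I,e)\cup\alpha$ is a model of $P$, call a block $b$ \emph{sensitive} for
$\alpha$ if some change of $e_b$ alone destroys this property.

\begin{lemma}\label{lem:choice}
There are a mask $M$, a small marking $I$, and a fault vector $e$ such that:
\begin{enumerate}
\item[(a)] no wide rule of $P$ has a true body in $X(M,I',e)\cup\alpha$, for any
marking $I'$ and any completion $\alpha$;
\item[(b)] at most $T/W$ blocks are not quiet;
\item[(c)] whenever $X(M,I,e)\cup\alpha$ is a model of $P$, at most $T/W$ blocks
are sensitive for $\alpha$; and
\item[(d)] whenever $F_\sigma(I)$ holds for a schedule $\sigma$, its fragility at
$I$ is less than $\mu^{26}T$, where rows are redrawn from the row distribution.
\end{enumerate}
\end{lemma}

\begin{proof}
Make the following choices independently.
Choose $M$ uniformly and each $I_r$ from the row distribution.
Let $e_b$ equal each fault at $b$ with probability $\eta=W^{-520}$, and $0$
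otherwise.
Thus $\Pr[e_b\ne0]\le W^{-7}$.
We show that each property fails with probability $o(1)$.

(a) In a wide rule, pick $w$ body elements that belong to different bits.
Their switches can be removed only by faults at $whW$ or fewer blocks, and a
fault removes at most two positions.
So more than half of these switches are removed with probability at most
$(whW\cdot W^{-7})^{w/4}\le2^{-w}$.
For each switch that is not removed, the mask fixes it to the value falsifying
the chosen body element with probability $1/4$.
These events are independent, and each makes the body false for all $I'$ and
$\alpha$.
Hence (a) fails with probability at most
$2^{w/8}\bigl(2^{-w}+(3/4)^{w/2}\bigr)=o(1)$.

(b) A block fails to be quiet with probability at most $W^5\cdot W^{-7}$.
Apply Markov's inequality.

(c) Fix $M$, $I$, and $\alpha$.
Being a model of $P$ is a conjunction of clauses, one for each rule.
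The truth of an atom of block $b$ depends only on the entries of $e$ within
distance $4$ of $b$.
So being a model is a $W^5$-formula in the coordinates $e_b$.
Every sensitive block contributes at least $\eta$ to its fragility.
By Lemma~\ref{lem:fragile} with $k=\eta T/W$, and a union bound over $\alpha$,
the failure probability is at most
\[
3^\nu\cdot16\cdot2^{-W^{h-531}/c}=o(1).
\]

(d) Fix $M$ and $e$.
By Lemma~\ref{lem:fragile} and a union bound over schedules, the failure
probability is at most
$2^{O(\mu^{15}T)}\cdot16\cdot2^{-\mu^{16}T/c}=o(1)$.
\end{proof}

\subsection{Derivations follow a schedule}

Fix $M,I,e$ as in Lemma~\ref{lem:choice}.
By Lemma~\ref{lem:sets}(1) and separation, $Y=X(M,I,e)\cup\alpha$ is an answer
set of $P$ for some completion $\alpha$.
Fix $\alpha$ and a derivation of $Y$, viewed as an enumeration of the cells.
By (a), the rules used in it are narrow.

Call a block \emph{locked} if it is quiet and not sensitive for $\alpha$.
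By (b) and (c), all but $2T/W$ blocks are locked.
No position of a locked block $b$ is removed.
If we change $e_b$ to any fault, that fault is active, the other active faults
stay the same, and the resulting set together with $\alpha$ is a model of $P$.

The next result is the central one.
It shows that $P$, however it was obtained, must nearly respect the dependencies
of $\Pi$.

\begin{lemma}\label{lem:lock}
Let $b$ be locked, and let $u$ be a cell in any chain.
Then fewer than $\mu$ of the positions of $b$ that belong to $\pre u$ are derived
after $u$.
\end{lemma}

\begin{proof}
Suppose that there are $\mu$ such positions, and let $\rho$ be the rule that
derives $u$.
It has no prerequisite in these positions or in $u$, and it mentions at most $w$
bits.
By~\eqref{eq:design}, one of these positions $t$ has a key bit $k\in K_t$ that
$\rho$ does not mention.
Also, $\rho$ mentions no bit of some register $g$ of $b$.
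Apply the decoy $(t,u,k,g)$ at $b$.
It alters only unmentioned bits and deletes the atoms of $t$ and $u$.
The body of $\rho$ remains true, but its head is gone.
So $b$ is sensitive, a contradiction.
\end{proof}

\begin{lemma}\label{lem:initial}
Let $b$ be locked.
At every point of the derivation:
\begin{enumerate}
\item the derived positions of the chain of $b$ form an almost initial set; and
\item if fewer than $\mu$ collectors of $b$ are underived, then fewer than $2\mu$
positions of its chain are underived.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lock}, a collector $c_J$ of $b$ is derived only after some
member of $J$.
So if $\mu+1$ data switches are underived, then so are the $\mu+1$ collectors of
their $\mu$-subsets.
This gives part~2.

For part~1, let $u$ be the derived position that comes last in the chain.
By Lemma~\ref{lem:lock}, at most $\mu-1$ collectors before $u$ are underived.
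Suppose that $\mu+2$ data switches before $u$ were underived.
The first $\mu+1$ of them would yield $\mu+1$ underived collectors that precede
the last one, and hence precede $u$.
So at most $(\mu-1)+(\mu+1)$ positions before $u$ are underived.
\end{proof}

\begin{lemma}\label{lem:schedule}
There is a schedule $\sigma$ with completion $\alpha$ such that $F_\sigma(I)$
holds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:path}, there is a directed path $b_1,\dots,b_k$ of locked
blocks that misses at most $2\cdot5^hT/W\le T/\tau$ blocks.
Say that $b_j$ \emph{starts} when the first cell from its chain is derived.
By Lemma~\ref{lem:lock}, fewer than $\mu$ collectors of $b_j$ are underived when
$b_{j+1}$ starts.
So the blocks start in the order of the path.
By Lemma~\ref{lem:initial}(2), fewer than $2\mu$ chain positions of $b_j$ are
derived after $b_{j+1}$ starts.

Cut the derivation just before each start, obtaining segments $0,\dots,k$.
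Let $\Lambda_0$ be segment $0$.
For $j\ge1$, let $\Lambda_j$ list the cells of segment $j$ outside the chain of
$b_j$, in order of derivation.
The listed cells are the literals of $\alpha$, the free switches, the atoms
$p_b$, the chain cells of blocks off the path, and fewer than $2\mu$ chain cells
of each block on it.
Their number is at most
\[
\nu+(3\mu^9+1)T+\tau\cdot T/\tau+2\mu T\ \le\ \mu^{10}T.
\]
So we have a schedule $\sigma$, and its phases are the segments.

Let $Z$ be a state that lacks some cell, and let $u$ be the first cell of the
derivation outside $Z$.
The rule deriving $u$ is narrow, has a true body, and has its prerequisites in
$Z$.
It remains to show that $Z\cup\{u\}$ is a state.
Write $Z$ as in the definition of states, with $j$ as large as possible and with
almost initial part $U\subseteq C_j$.
Then $Z$ does not contain all of phase $j$, so $u$ lies in that phase.
If $u$ is listed, it extends the prefix of $\Lambda_j$ by one entry.
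Otherwise $U\cup\{u\}$ is the union of $U$ and the set of chain positions of
$b_j$ derived up to and including $u$.
By Lemma~\ref{lem:initial}(1), this union is almost initial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\sigma$ from Lemma~\ref{lem:schedule}.
Let $r$ be a row of a locked block $b$, and let $J$ be a set of $\ell$ bits of
$r$.
We claim that
\begin{equation}\label{eq:false}
F_\sigma(I[r{:=}J])\text{ is false.}
\end{equation}
First, $Y'=X(M,I[r{:=}J],e)\cup\alpha$ is a model of $P$.
Wide rules have false bodies in $Y'$ by (a).
For a narrow rule $\rho$, choose an exception bit $x$ of $b$ that is not
mentioned by $\rho$ and does not contain its head.
This is possible because $2w>w+1$.
As $b$ is locked, applying the exception $(r,J,x)$ to $Y$ gives a model of $P$.
This model differs from $Y'$ only in atoms of $x$, so $Y'$ satisfies $\rho$ too.
If \eqref{eq:false} failed, $Y'$ would be an answer set of $P$ by
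Lemma~\ref{lem:sound}.
But its projection is dominated by Lemma~\ref{lem:sets}(2), contrary to
separation.

Now choose, in each DNF of $F_\sigma$, one term that is true at $I$.
There are at most $T\tau^{3\mu}$ chosen terms, and each involves at most $w$
blocks.
So at most $T/4$ blocks are involved in more than $4w\tau^{3\mu}$ of them.
Moreover,
\[
4w\tau^{3\mu}\ \le\ \mu^5\,2^{15\ell\mu^2}\ \le\ 2^{16\ell\mu^2}=2^{\ell^2}.
\]
Hence at least $T/2$ locked blocks are involved in at most $2^{\ell^2}$ chosen
terms.

Let $r$ be a row of such a block, and vary $I_r$ alone.
Every DNF whose chosen term does not involve the block stays true.
As a function of $I_r$, then, $F_\sigma$ is a conjunction of at most $2^{\ell^2}$
DNFs with terms of at most $w$ literals.
By~\eqref{eq:false} and Lemma~\ref{lem:row}, redrawing $I_r$ falsifies $F_\sigma$
with probability at least $2^{-\ell-1}$.
Summing over these rows gives
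\[
\varphi_{F_\sigma}(I)\ \ge\ \frac T2\cdot N\cdot2^{-\ell-1}
\ =\ 2^{\ell-2}\,T\ >\ \mu^{26}T.
\]
This contradicts (d), so \eqref{eq:assume} is impossible.

Every separating program thus has more than $W^{h-532}$ new atoms or more than
$2^{w/8}=W^{h^2/32}$ rules.
By~\eqref{eq:size} and $\log W=h^8$, we have $\lambda=(\log s)^{1/9}=\Theta(h)$.
The two bounds are therefore $s^{1-O(1/\lambda)}$ and $s^{\Omega(\lambda)}$.
\qed

\section{Further Issues and Refinements}

We add three remarks on the scope of the result.

First, very little of the order is needed.
Lemma~\ref{lem:sets}(2) uses only that the rule (D) of each block lies below the
rules (Q) of the same block, and Lemma~\ref{lem:sets}(1) remains true when the
order is reduced to these pairs.
So the lower bound also holds for an order with fewer pairs than $\Pi$ has rules.
Likewise, a semantics need only be admissible on the programs of
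Definition~\ref{def:program} for Corollary~\ref{cor:main} to apply to it.

Second, the proof depends on the target language, which is that of~\cite{DST00}
together with constraints.
Lemma~\ref{lem:lock} uses the fact that deleting the head of a rule in a
derivation leaves its body true.
This fails for a rule such as $a\LPif\naf\naf a$, and the argument does not cover
choice rules, disjunction, or aggregates either.
We make no claim about targets with these constructs.

Third, the bounds are asymptotic and concern the worst case.
The constants are large and have not been optimised.
The size bound $s^{\Omega((\log s)^{1/9})}$ is superpolynomial but far from
exponential.
We do not know whether translations without new atoms need exponential size.

\section{Comparison with Related Work}

The closest earlier work is the translation of Delgrande, Schaub, and
Tompits~\cite{DST00,DST03} and its adaptation by Schaub and Wang~\cite{SW03}.
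Eiter, Faber, Leone, and Pfeifer~\cite{EFLP03} implement the same semantics by
meta-interpreters, which likewise have atoms for the individual rules.
These are upper bounds.
To our knowledge, no lower bound on the vocabulary of arbitrary polynomial-size
translations of rule preferences was known.
Other proposals, such as those of \v{S}imko~\cite{Simko14}, keep Principle~I
without prescribing an order of rule application.
Theorem~\ref{thm:main} shows that such a move cannot avoid the cost, provided
that the order-preserving answer sets remain preferred.

Succinctness as a way of comparing formalisms was advocated in~\cite{GKPS95}.
Separations of this kind usually rest on a difference in computational
complexity.
For instance, Lifschitz and Razborov~\cite{LR06} assume
$\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$ to show that programs cannot
be translated into short propositional formulas over the same atoms.
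There is no such difference here, since both ordinary and order-preserving answer
sets can be recognised in polynomial time.
Janhunen~\cite{Janhunen06} proves unconditional non-translatability results for
classes of programs, but requires translations to be modular.
Shen and Zhao~\cite{SZ14} study the size of programs with double negation for
parity, without new atoms.
The sets of odd cardinality do not form an antichain, so they cannot be selected
from the answer sets of an ordered program, and we do not use their results.

Several of our tools come from complexity theory.
The connection between few auxiliary variables and depth-three circuits is known
for CNF encodings~\cite{EKMS22}.
Lemma~\ref{lem:fragile} is a consequence of~\cite{HMS23} in the spirit of the
satisfiability coding lemma~\cite{PPZ99}.
Satisfying each narrow rule by comparison with a nearby accepted set follows the
top-down method of~\cite{HJP95}.
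Representing a bit as the sum of two, so that a random restriction eliminates
wide clauses, is a device attributed to Alekhnovich and Razborov;
see~\cite{BS09}.
The sets $K_u$ are the designs of Nisan and Wigderson~\cite{NW94}.
Sparse graphs that keep long paths after deletions go back to Erd\H{o}s, Graham,
and Szemer\'edi~\cite{EGS75}, and Lemma~\ref{lem:path} is an elementary variant
with weaker parameters.
What is new is the use of decoys to restrict the derivations of an unknown
program, and the reduction from such a program to few depth-three formulas.

\section{Conclusion}

Tagging shows that preferences on rules can be expressed within answer set
programming.
We have shown that the additional vocabulary it uses is, in the worst case,
almost entirely necessary.
Under any semantics that keeps the order-preserving answer sets and obeys
Principle~I, polynomial-size compilation into extended logic programs requires
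$s^{1-o(1)}$ new atoms on some programs of size $s$, even with two static
priority levels.
For order preservation, $s$ new atoms suffice.
Thus an order on rules can make a program superpolynomially shorter than every
extended logic program that expresses the same selection in the same vocabulary.

\end{document}
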